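\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\calN{\mathcal{N}}
\def\calG{\mathcal{G}}
\def\calO{\mathcal{O}}
\def\calK{\mathcal{K}}
\def\KL{\mathrm{KL}}
\def\JS{\mathrm{JS}}
\def\He{\mathrm{He}}
\def\dd{\mathrm{d}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\avg#1{\langle #1\rangle}

\title{On the entropy of Gaussian mixtures:\\
Differential transcendence, and the cases that have a closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a Gaussian mixture, and with it the Kullback-Leibler divergence between
Gaussian mixtures, is widely said to have no closed form.
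We prove this in a strong sense: apart from explicit exceptions, the entropy satisfies no
algebraic differential equation.
First, for a real sub-Gaussian variable $X$, the mutual information between $X$ and its
observation in Gaussian noise satisfies such an equation in the signal-to-noise ratio if and
only if $X$ is constant or its density is a polynomial times a Gaussian.
Second, in any dimension, no finite constellation with two or more points satisfies one.
This covers the capacity of the binary-input Gaussian channel and the Jensen-Shannon
divergence between two Gaussians.
Third, the entropy of a mixture of two multivariate Gaussians satisfies such an equation in
the mixture weight if and only if the means coincide and every relative eigenvalue of the
covariance matrices other than $1$ has even multiplicity.
Hence the Bregman generator of a family of Gaussian $w$-mixtures has no closed form as soon as
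one pair of components violates this condition.
In both classifications, the exceptional cases are integrable by quadratures.
\end{abstract}

\noindent Keywords: Gaussian mixture; Shannon entropy; Kullback-Leibler divergence;
Jensen-Shannon divergence; mixture family manifold; Gaussian channel; hypertranscendence.

\section{Introduction}

A {\em Gaussian Mixture Model} (GMM) is a density $m=\sum_{i=0}^{k-1}w_ip_i$ on $\bbR^d$ with
distinct Gaussian components $p_i$ and positive weights of sum one.
Its entropy is $h(m)=-\int m\log m$.
When the components are prescribed and only the weights $\eta=(w_1,\ldots,w_{k-1})$ vary,
Nielsen and Nock~\cite{NN} speak of {\em $w$-GMMs}.
They show that the single convex function $F^*(\eta)=-h(m)$ governs the geometry of the family.
Its Bregman divergence is the Kullback-Leibler (KL) divergence, its Jensen gaps are the skew
Jensen-Shannon (JS) divergences, and its Hessian is the Fisher metric.
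The obstacle they meet throughout is that no formula for $F^*$ is known.

The same obstacle is familiar in communication theory.
Let $G$ be a standard Gaussian vector independent of $X$.
The mutual information at signal-to-noise ratio $s$ is
\begin{equation}\label{eq:I}
I_X(s):=I(X;\sqrt{s}X+G)=h(\sqrt{s}X+G)-h(G).
\end{equation}
When $X$ takes finitely many values, this is the entropy of a GMM up to a constant.
No formula is known even for $X=\pm1$.

To prove that no formula exists, one has to say what counts as a formula.
We use a classical and very generous notion.

\begin{definition}[Differentially algebraic functions]
A function $f$ of one variable, or a formal Laurent series, is {\em differentially algebraic}
(DA) if it satisfies an {\em Algebraic Differential Equation} (ADE)
$$
P(f,f',\ldots,f^{(r)})=0,
$$
where $P$ is a nonzero polynomial with complex coefficients.
An analytic function of several variables is DA if its partial derivatives of all orders
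generate a field of finite transcendence degree over $\bbC$.
A function that is not DA is {\em hypertranscendental}.
\end{definition}

The elementary functions are DA.
So are the error function, the exponential integrals, the polylogarithms of integer order,
the Lambert function, the elliptic and Jacobi theta functions, the Painlev\'e transcendents,
and the Bessel, hypergeometric and Meijer functions with fixed parameters.
The class is closed under arithmetic operations, composition, inversion, differentiation and
integration.
Thus a hypertranscendental function equals no finite expression built from these ingredients.

Let us recall what was known.
\begin{itemize}
\item The absence of a formula is the premise of a large literature on bounds and
approximations, e.g.~\cite{HO,Huber,Mich,NS,Lee}, and on substitutes for the JS divergence
between Gaussians~\cite{NJS}.

\item The closest negative result that we know of is due to Watanabe, Yamazaki and
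Aoyagi~\cite{WYA}: the KL divergence of normal mixtures fails to be analytic at degenerate
parameter values.
This leaves formulas possible.
For instance, $e^{1/s}E_1(1/s)$, with $E_1$ the exponential integral, is smooth on
$[0,\infty)$ and has a divergent Taylor series at $0$.
Non-analyticity has recently been used for one-bit channels as well~\cite{OneBit}.

\item Formulas do exist for some non-Gaussian pairs of components, such as two Cauchy
laws~\cite{NCauchy} or two exponential laws~\cite{ATS}.

\item The integral attached to two Gaussians of equal variance is a Mordell
integral~\cite{Mordell,Pirjol}.
\end{itemize}

\begin{table}
\centering
\begin{tabular}{|p{0.33\textwidth}|l|p{0.33\textwidth}|l|}\hline
Mixture & Variable & Differentially algebraic iff & Theorem\\ \hline\hline
Any sub-Gaussian mixing law on $\bbR$ & noise level &
the law is a point mass, or a polynomial times a Gaussian & \ref{thm:scalar}\\ \hline
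Any finite mixing law on $\bbR^d$ & noise level & the law is a point mass &
\ref{thm:vector}\\ \hline
Any two Gaussians on $\bbR^d$ & weight &
equal means, and relative eigenvalues $\neq1$ of even multiplicity & \ref{thm:weight}\\ \hline
\end{tabular}
\caption{When the entropy of a Gaussian mixture has a closed form.\label{tab:results}}
\end{table}

Table~\ref{tab:results} lists our results.
Section~\ref{sec:tools} sets up the obstructions to differential algebraicity.
The main one says that the Gaussian average of a meromorphic function can be DA only if all but
finitely many of its poles cancel.
We apply it to the noise level in~\S\ref{sec:noise}, where we also show that adding the Gamma
and zeta functions does not produce a formula for the JS divergence.
The weights and the mixture family manifold are treated in~\S\ref{sec:weights}.
The letter $C$ denotes constants that may change from line to line.

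\section{Obstructions to differential algebraicity}\label{sec:tools}

\subsection{Classical facts}

We refer to~\cite{Ostrowski,Rubel} for the closure properties listed above.
They hold for analytic functions, and for formal series whenever the operation makes sense.
Allowing rational functions as coefficients of $P$ gives the same class.
An ADE is preserved by analytic continuation.
If $f$ satisfies an ADE on $(0,\epsilon)$ and is smooth up to $0$, then its Taylor series at $0$
satisfies the same ADE.
We shall use the following theorem once.

\medskip
\noindent{\bf Maillet's theorem}~\cite{Maillet}.
{\em If a formal power series $\sum_j a_jx^j$ is DA, then $|a_j|\leq (j!)^C$ for some $C$ and
all large $j$.}

\subsection{Independent jumps}

\begin{lemma}[Subset sums of solutions]\label{lem:cube}
Let $f,\chi_1,\chi_2,\ldots$ be holomorphic on a disc.
Suppose that all the functions $f+\sum_{j\in A}\chi_j$, with $A$ finite, satisfy the same ADE.
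Then the $\chi_j$ span a finite-dimensional space.
\end{lemma}

\begin{proof}
Let $P$ have order $r$ and degree $D\geq1$.
If the span is infinite-dimensional, choose $D$ disjoint groups of $r+1$ linearly independent
$\chi_j$'s, and a point where none of the $D$ Wronskians vanishes.
At that point the vectors $(\chi_j,\ldots,\chi_j^{(r)})$ of each group form a basis of
$\bbC^{r+1}$.
Pick one vector from each group.
The $D$-fold finite difference of $P$ in these directions, based at $(f,\ldots,f^{(r)})$,
vanishes by hypothesis.
It equals $D!$ times the polarization of the top homogeneous part of $P$ on these vectors.
By multilinearity that part is zero, a contradiction.
\end{proof}

\subsection{Gaussian averages of functions with infinitely many poles}

Let $\bbC((\sigma))$ be the field of formal Laurent series and $\calO$ the subfield of
convergent ones.
For $R(y,\sigma)=\sum R_{nl}y^n\sigma^l$ holomorphic near $(0,0)$ and $G\sim\calN(0,1)$, define
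the {\em formal Gaussian average}
$$
\avg{R}:=\sum_{n,l}R_{nl}\,\bbE[G^n]\,\sigma^{n+l},
$$
which is the expansion of $\bbE[R(\sigma G,\sigma)]$ in powers of $\sigma$.
A simple pole at $y_0(\sigma)$, with $y_0(0)\neq0$, contributes
\begin{equation}\label{eq:pole}
\Big\langle\frac{1}{y_0-y}\Big\rangle=\frac1\sigma\,S\Big(\frac{y_0}{\sigma}\Big),
\qquad S(z):=\sum_{n\geq0}\frac{(2n-1)!!}{z^{2n+1}} .
\end{equation}
The divergent series $S$ is odd and satisfies $S'(z)=1-zS(z)$.
For $\zeta\in\bbC\setminus\{0\}$ and $c\in\bbC$, put
$$
E_{\zeta,c}:=S(\zeta/\sigma+c)\in\bbC((\sigma)).
$$
Since $E_{-\zeta,-c}=-E_{\zeta,c}$, we call $(\zeta,c)$ and $(-\zeta,-c)$ {\em equivalent}.

We use the following remark several times.
A logarithmic derivative in $\bbC((\sigma))$ has at most a simple pole, so that
\begin{equation}\label{eq:unique}
\text{if $u'=au$ and $a$ has a pole of order at least $2$, then $u=0$.}
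\end{equation}
For example, let $z=\zeta/\sigma+c$, and let $\delta$ be a convergent power series with
$\delta(0)=0$.
Then
\begin{equation}\label{eq:shift}
S(z+\delta)=e^{-z\delta-\delta^2/2}\Big(E_{\zeta,c}
+\delta\int_0^1e^{z\delta t+\delta^2t^2/2}\,\dd t\Big),
\end{equation}
because both sides solve $f'=(z+\delta)'(1-(z+\delta)f)$.
The exponential and the integral in~\eqref{eq:shift} lie in $\calO$.

Next we measure how fast a series diverges.
For $f=\sum a_n\sigma^n$, let $\|f\|_t:=\sum_{n\geq0}|a_n|t^n/\sqrt{n!}$, and let
$$
\calG_\rho:=\{f\in\bbC((\sigma))\ :\ \|f\|_t<\infty\text{ for all }0<t<\rho\}.
$$

\begin{lemma}[Gevrey fields]\label{lem:field}
Let $\rho>0$.
\begin{enumerate}
\item $\calG_\rho$ is a field, is closed under $\dd/\dd\sigma$, and contains $\calO$.
\item If $R$ is holomorphic on $\{|y|<\rho\}\times\{|\sigma|<\epsilon\}$, then
$\avg{R}\in\calG_\rho$.
\item If $|\zeta|<\rho$, then $E_{\zeta,c}\notin\calG_\rho$.
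\end{enumerate}
\end{lemma}

\begin{proof}
1. Clearly $\calG_\rho$ contains $\calO$, and is stable under differentiation and under
multiplication by $\sigma^{\pm1}$.
On power series $\|\cdot\|_t$ is submultiplicative, since $(n+l)!\geq n!\,l!$.
For a power series $g\in\calG_\rho$ we get $\|(\sigma g)^j\|_t\leq(t\|g\|_t)^j/\sqrt{j!}$.
Hence $(1-\sigma g)^{-1}\in\calG_\rho$, and $\calG_\rho$ is a field.

2. Since $\bbE[G^n]\leq\sqrt{n!}$, we have
$\|\avg{R}\|_t\leq\sum|R_{nl}|t^{n+l}/\sqrt{l!}$.
This is finite for $t<\rho$ by Cauchy's estimates.

3. For $c=0$ this follows from Stirling's formula.
The general case differs by a substitution $\sigma\mapsto\sigma/(1+\gamma\sigma)$, and these
substitutions form a group.
So it suffices to check that they preserve the power series in $\calG_\rho$.
If $|a_n|\leq Ct^{-n}\sqrt{n!}$, then the coefficient of $\sigma^N$ after substitution has
modulus at most
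$$
\sum_{j\leq N}\binom{N}{j}|\gamma|^j|a_{N-j}|
\leq Ct^{-N}\sqrt{N!}\sum_j\frac{(|\gamma|t\sqrt N)^j}{j!}
= Ct^{-N}\sqrt{N!}\,e^{|\gamma|t\sqrt N}. \qedhere
$$
\end{proof}

The next lemma is an instance of the Kolchin-Ostrowski principle~\cite{Kolchin}.

\begin{lemma}[Independence of poles]\label{lem:indep}
Let $(\zeta_1,c_1),\ldots,(\zeta_N,c_N)$ be pairwise inequivalent, with $|\zeta_j|<\rho$.
Then the series $E_j:=E_{\zeta_j,c_j}$ are algebraically independent over $\calG_\rho$.
\end{lemma}

\begin{proof}
With $z_j=\zeta_j/\sigma+c_j$ we have $E_j'=a_jE_j+b_j$, where
$$
a_j=-z_jz_j'=\zeta_j^2\sigma^{-3}+c_j\zeta_j\sigma^{-2},\qquad b_j=z_j'.
$$
By inequivalence, $a_j-a_l$ has a pole of order at least $2$ for $j\neq l$.
Extend $\dd/\dd\sigma$ to a derivation $\partial$ of $\calG_\rho[X_1,\ldots,X_N]$ by
$\partial X_j=a_jX_j+b_j$.

Suppose that a nonzero polynomial $Q$ vanishes at $(E_1,\ldots,E_N)$.
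Choose it with the least possible leading monomial $X^\nu$ in the graded lexicographic order,
and with leading coefficient $1$.
The polynomial $\partial Q-(\sum_l\nu_la_l)Q$ vanishes at the same point and involves only
smaller monomials, so it is zero.
Fix $j$ with $\nu_j>0$ and compare coefficients.
For $l\neq j$, the coefficient $v$ of $X^\nu X_l/X_j$ in $Q$ satisfies $v'=(a_j-a_l)v$, so
$v=0$ by~\eqref{eq:unique}.
The coefficient $u$ of $X^\nu/X_j$ then satisfies $u'=a_ju-\nu_jb_j$.
By~\eqref{eq:unique} again, $u=-\nu_jE_j$.
Thus $E_j\in\calG_\rho$, contrary to Lemma~\ref{lem:field}.
\end{proof}

\begin{proposition}[An equation of order $r$ allows at most $r$ poles]\label{prop:poles}
Let $(\zeta_j,c_j)$ be pairwise inequivalent pairs, with finitely many indices $j$ for each
bound on $|\zeta_j|$, and let $A_j\in\calO$.
Suppose that $\Phi\in\bbC((\sigma))$ satisfies
$$
\Phi-\sum_{|\zeta_j|<\rho}A_jE_{\zeta_j,c_j}\in\calG_\rho
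\quad\text{for arbitrarily large }\rho .
$$
If $\Phi$ satisfies an ADE of order $r$, then at most $r$ of the $A_j$ are nonzero.
\end{proposition}

\begin{proof}
Choose $P\neq0$ of least degree with $P(\Phi,\ldots,\Phi^{(r)})=0$.
Let $P_0,\ldots,P_r\in\bbC((\sigma))$ be its partial derivatives at
$(\Phi,\ldots,\Phi^{(r)})$.
By minimality they are not all zero.
In the notation of the previous proof,
$$
\Phi^{(i)}=g_i+\sum_{|\zeta_j|<\rho}A_{ij}E_j,\qquad g_i\in\calG_\rho,\qquad
A_{ij}:=\Big(\frac{\dd}{\dd\sigma}+a_j\Big)^iA_j\in\calO .
$$
By Lemma~\ref{lem:indep}, the equation $P=0$ remains true when the $E_j$ are replaced by
indeterminates $X_j$.
Differentiate it with respect to $X_j$, and substitute the $E_j$ back.
As $\rho$ is arbitrarily large, we get
$$
\sum_{i=0}^rP_iA_{ij}=0\quad\text{for every }j.
$$
So $\det(A_{ij})=0$ for any $r+1$ indices $j$.
Up to a nonvanishing factor, this determinant is the Wronskian of the functions
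$A_je^{-z_j^2/2}$, which are holomorphic on a punctured disc.
The exponents differ pairwise by nonconstant polynomials in $1/\sigma$, so the exponentials are
linearly independent over $\calO$.
Hence the Wronskian can vanish only if one of these $A_j$ is zero.
\end{proof}

The idea that each singularity supplies a solution of the linearized equation comes from
\'Ecalle's alien calculus~\cite{Ecalle}.
The fields $\calG_\rho$ let us use it without any resummation.
Other routes to hypertranscendence, from H\"older's theorem~\cite{Holder} to difference Galois
theory~\cite{HS}, start from a functional equation, and none is available for a general
mixing law.

\section{The entropy as a function of the noise level}\label{sec:noise}

\subsection{Univariate mixtures: A complete classification}

A real random variable $X$ is {\em sub-Gaussian} if $\bbE[e^{\kappa X^2}]<\infty$ for some
$\kappa>0$.
Bounded variables and variables with a GMM density are examples.

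\begin{theorem}[Inputs with a closed-form mutual information]\label{thm:scalar}
For a real sub-Gaussian variable $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $I_X$ satisfies an ADE on some interval $(0,s_0)$.
\item[(b)] The Laplace transform $M_0(y)=\bbE[e^{yX}]$ has finitely many complex zeros.
\item[(c)] $X$ is constant, or its density is a polynomial times a Gaussian density.
\end{enumerate}
In that case $I_X'$ is a finite expression in algebraic functions, exponentials and the error
function.
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(c).
The function $M_0$ is entire of order at most $2$ and positive on $\bbR$.
By Hadamard's theorem, $M_0(y)=\Pi(y)e^{vy^2/2+\mu y}$ with a real polynomial $\Pi$ and real
$v,\mu$.
As $M_0$ is bounded on $i\bbR$, either $v>0$, or $v=0$ and $\Pi$ is constant.
Fourier inversion gives (c).

(c)$\Rightarrow$(a).
A constant $X$ gives $I_X=0$.
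Otherwise, the density $f_t$ of $X+\sqrt tG$ is a Gaussian density times a polynomial without
real zeros whose coefficients are rational in $t$.
By de Bruijn's identity, $\frac{\dd}{\dd t}h(f_t)=\frac12\int (f_t')^2/f_t$.
This is a Gaussian average of a rational function.
Partial fractions reduce it to Gaussian moments and to error functions of algebraic arguments.

(a)$\Rightarrow$(b).
We proceed in three steps.

{\em Step 1: The Taylor series at $s=0$.}
Put $\sigma=\sqrt s$ and
$$
M(y,\sigma):=\bbE\big[e^{yX-\sigma^2X^2/2}\big],\qquad R:=(\partial_yM)^2/M .
$$
The function $M$ is holomorphic for $y\in\bbC$ and $|\sigma|^2<\kappa$.
The density of $\sigma X+G$ with respect to $\calN(0,1)$ is $M(\sigma x,\sigma)$, and the ratios
$\partial_y^jM/M$ at $(\sigma x,\sigma)$ are the posterior moments of $X$.
The relation between mutual information and mean-square error~\cite{GSV} reads
$$
2I_X'(s)=\bbE[X^2]-\bbE\big[\bbE[X\,|\,\sigma X+G]^2\big]=\bbE[X^2]-\bbE[R(\sigma G,\sigma)].
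$$
Every $\sigma$-derivative of $R(\sigma x,\sigma)$ is $M(\sigma x,\sigma)$ times a polynomial in
$x$, $\sigma$ and the posterior moments.
By H\"older's inequality, for real $|\sigma|\leq1$ it is bounded, for some $N$, by
$$
C(1+|x|)^N\,\bbE\big[(1+|X|)^Ne^{\sigma xX}\big]\leq C(1+|x|)^Ne^{\sigma^2x^2/(2\kappa)} .
$$
Thus $\bbE[R(\sigma G,\sigma)]$ is smooth near $\sigma=0$, with Taylor series $\avg{R}$.
Under (a), the series $\avg R$ is therefore DA.

{\em Step 2: The poles of $R$.}
Let $\zeta$ be a zero of $M_0$ of multiplicity $n$.
Then $\zeta\neq0$.
Write $M_0(y)=(y-\zeta)^nN_\zeta(y)$ and $b_\zeta=N_\zeta'(\zeta)/N_\zeta(\zeta)$.
We have $M=e^{-\sigma^2\partial_y^2/2}M_0$.
This operator maps $(y-\zeta)^l$ to $\sigma^l\He_l((y-\zeta)/\sigma)$, where $\He_l$ is the
monic Hermite polynomial.
Hence
$$
\sigma^{-n}M(\zeta+\sigma u,\sigma)
=N_\zeta(\zeta)\big(\He_n(u)+b_\zeta\sigma\He_{n+1}(u)\big)+O(\sigma^2).
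$$
The $n$ roots $c$ of $\He_n$ are simple, and $\He_{n+1}(c)=-\He_n'(c)$.
By the implicit function theorem and Rouch\'e's theorem, the zeros of $M(\cdot,\sigma)$ near
$\zeta$ are the $n$ holomorphic functions
$$
y_{\zeta,c}(\sigma)=\zeta+c\sigma+b_\zeta\sigma^2+O(\sigma^3).
$$
For small $\sigma\neq0$ they are simple poles of $R$, with residues
$$
r_{\zeta,c}=\partial_yM(y_{\zeta,c},\sigma)=\sigma^{n-1}N_\zeta(\zeta)\He_n'(c)\,(1+O(\sigma)).
$$

Take any $\rho$ such that $M_0$ has no zero on $|y|=\rho$.
Then $R+\sum_{|\zeta|<\rho}\sum_c r_{\zeta,c}/(y_{\zeta,c}-y)$ is the Cauchy integral of $R$ over
that circle, which is holomorphic for $|y|<\rho$ and small $\sigma$.
Lemma~\ref{lem:field}, together with~\eqref{eq:pole} and~\eqref{eq:shift}, gives
$$
\avg R-\sum_{|\zeta|<\rho}\sum_cB_{\zeta,c}E_{\zeta,c}\in\calG_\rho,
$$
where the coefficients $B_{\zeta,c}\in\calO$ do not depend on $\rho$ and satisfy
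\begin{equation}\label{eq:B}
B_{\zeta,c}=-\sigma^{n-2}N_\zeta(\zeta)\He_n'(c)\,e^{-\zeta b_\zeta}\,(1+O(\sigma))\neq0 .
\end{equation}
Set $B_{\zeta,c}=0$ for all other pairs $(\zeta,c)$.
After merging equivalent pairs, Proposition~\ref{prop:poles} shows that
\begin{equation}\label{eq:cancel}
B_{\zeta,c}=B_{-\zeta,-c}\quad\text{for all but finitely many }(\zeta,c).
\end{equation}

{\em Step 3: Positivity prevents the cancellation.}
Suppose that $M_0$ has infinitely many zeros.
By~\eqref{eq:B} and~\eqref{eq:cancel}, for all but finitely many of them, $-\zeta$ is a zero of
the same multiplicity as $\zeta$.
So $Q(y):=M_0(y)/M_0(-y)$ has finitely many zeros and poles.
It has order at most $2$, is positive on $\bbR$, and satisfies $Q(y)Q(-y)=1$.
By Hadamard's theorem, $Q(y)=e^{\beta y}Q_0(y)$, where $\beta$ is real and $Q_0$ is rational,
positive on $\bbR$, with $Q_0(y)Q_0(-y)=1$.
It follows that $Q_0(\infty)=1$.

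Near a large zero $\zeta$ we have $Q(y)=(-1)^nN_\zeta(y)/N_{-\zeta}(-y)$, and so
$Q'(\zeta)/Q(\zeta)=b_\zeta+b_{-\zeta}$.
Since $\He_n'(-c)=(-1)^{n-1}\He_n'(c)$, formula~\eqref{eq:B} yields
$$
\frac{B_{\zeta,c}}{B_{-\zeta,-c}}\Big|_{\sigma=0}
=-Q(\zeta)\,e^{-\zeta Q'(\zeta)/Q(\zeta)}
=-Q_0(\zeta)\,e^{-\zeta Q_0'(\zeta)/Q_0(\zeta)}.
$$
The right side tends to $-1$ as $\zeta\to\infty$.
This contradicts~\eqref{eq:cancel}, and proves (b).
\end{proof}

\begin{corollary}[Univariate GMMs under added noise]
For every univariate GMM with at least two components, the function
$t\mapsto h\big(\sum_iw_i\calN(\mu_i,v_i+t)\big)$ is hypertranscendental on every subinterval of
$(0,\infty)$.
\end{corollary}

\begin{proof}
The function is analytic.
Indeed, for complex $t$ near a positive number, one component dominates each tail, and the
density has no real zero.
The function equals $I_X(1/t)+\frac12\log(2\pi et)$, where $X$ has the given GMM density.
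Exponentials of distinct polynomials without constant term are linearly independent over
$\bbC[x]$.
So condition (c) fails.
\end{proof}

\subsection{Multivariate mixtures with a common covariance}

In higher dimension the zeros of the Laplace transform are not isolated.
We work at $s=\infty$ instead, where the closest pairs of points dominate (see~\cite{ABAK} for
the leading term in dimension one).
We need the Mellin inversion formula
\begin{equation}\label{eq:mellin}
\frac{u}{1+u}=\frac1{2i}\int_{\re\alpha=1/2}\frac{u^\alpha}{\sin\pi\alpha}\,\dd\alpha,
\qquad u>0 .
\end{equation}
Let $\Lambda(a_1,\ldots,a_k):=(\sum a_i)\log(\sum a_i)-\sum a_i\log a_i$.
Since $u^2\partial_u^2\Lambda(1,u)=-u/(1+u)$, two integrations by parts in the Mellin transform
turn~\eqref{eq:mellin} into
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=\frac12\int_\bbR
\frac{a^{1/2-i\xi}\,b^{1/2+i\xi}}{(\frac14+\xi^2)\cosh\pi\xi}\,\dd\xi .
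\end{equation}

\begin{theorem}[No finite constellation has a closed form]\label{thm:vector}
Let $X$ take $k\geq2$ distinct values $\mu_i\in\bbR^d$ with probabilities $w_i>0$.
Then $I_X$ is hypertranscendental on every subinterval of $(0,\infty)$.
Consequently so is $t\mapsto h\big(\sum_iw_i\calN(\mu_i,t\Sigma)\big)$, for every
$\Sigma\succ0$.
\end{theorem}

\begin{proof}
We have $I_X(s)=\frac s2\bbE|X|^2-\int M\log M\,\dd\calN(0,s\,\mathrm{Id})$, where
$M(y)=\sum_iw_ie^{y\cdot\mu_i-s|\mu_i|^2/2}$.
For small $|\im s|$ all terms of $M$ have argument in $(-\pi/4,\pi/4)$.
So $I_X$ is analytic on $(0,\infty)$.

Let $a_i(x)$ be $w_i$ times the density of $\calN(\sqrt s\mu_i,\mathrm{Id})$.
The conditional entropy of $X$ is
$$
H(s):=-\sum_iw_i\log w_i-I_X(s)=\int\Lambda(a_1,\ldots,a_k)\,\dd x .
$$
We compare it with the sum of the pair terms $H_{ij}:=\int\Lambda(a_i,a_j)\,\dd x$.
We have $0\leq\Lambda(a,b)\leq Ca^{1/3}b^{2/3}$ and
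$\Lambda(a_1,\ldots,a_k)=\sum_{j\geq2}\Lambda(a_1+\cdots+a_{j-1},a_j)$.
Ordering the $a_i$ decreasingly, we deduce that
$$
\Big|\Lambda(a_1,\ldots,a_k)-\sum_{i<j}\Lambda(a_i,a_j)\Big|
\leq C\sum_{i<j<l}(a_ia_ja_l)^{1/3}.
$$
Put $d_{ij}=|\mu_i-\mu_j|$ and $\Delta=\min_{i<j} d_{ij}$.
Each term on the right has integral at most
$e^{-s(d_{ij}^2+d_{il}^2+d_{jl}^2)/18}\leq e^{-s\Delta^2/6}$.
By~\eqref{eq:Lambda},
\begin{equation}\label{eq:pair}
H_{ij}(s)=\frac{\sqrt{w_iw_j}}{2}\int_\bbR
\frac{\cos(\xi\log(w_i/w_j))\;e^{-sd_{ij}^2(\frac14+\xi^2)/2}}{(\frac14+\xi^2)\cosh\pi\xi}\,\dd\xi .
\end{equation}
Therefore, for some $\epsilon>0$,
\begin{equation}\label{eq:closest}
H(s)=\sum_{i<j:\ d_{ij}=\Delta}H_{ij}(s)+O\big(e^{-s(\Delta^2/8+\epsilon)}\big).
\end{equation}

This estimate can be differentiated.
Indeed,
$$
H(s)=\sum_iw_i\,\bbE\log\sum_j\frac{w_j}{w_i}\,e^{\sqrt s\,(\mu_j-\mu_i)\cdot G-sd_{ij}^2/2},
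$$
and the log-sum-exp function has bounded derivatives of every positive order.
So every derivative of $H$ is bounded on $[1,\infty)$, and the same holds for $H_{ij}$.
By the Landau-Kolmogorov inequality on $[s,\infty)$, every derivative of the remainder
in~\eqref{eq:closest} is $O(e^{-s(\Delta^2/8+\epsilon/2)})$.

Now put $\sigma=1/(\Delta\sqrt s)$ and differentiate~\eqref{eq:pair}.
We obtain
$$
-\frac{4e^{s\Delta^2/8}}{\sqrt{2\pi}\,\Delta^2\sigma}\,H'(s)=\bbE[R(\sigma G)]+\omega(\sigma),
\qquad
R(y):=\sum_{i<j:\ d_{ij}=\Delta}\frac{\sqrt{w_iw_j}\cos(y\log(w_i/w_j))}{\cosh\pi y},
$$
where $G\sim\calN(0,1)$, and $\omega$ and all its derivatives tend to $0$ as $\sigma\to0$.
If $I_X$ were DA, the Taylor series $\avg R$ of this function would be DA.

The numerator of $R$ is positive on the imaginary axis.
So $R$ has a simple pole at each $\zeta=\pm i(n+\frac12)$, with a residue $r_\zeta\neq0$.
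As $R$ is even, $r_{-\zeta}=-r_\zeta$.
By~\eqref{eq:pole} and Lemma~\ref{lem:field}, the hypothesis of Proposition~\ref{prop:poles}
holds with the coefficient $-2r_\zeta/\sigma$ attached to $(\zeta,0)$, for each
$\zeta=i(n+\frac12)$, $n\geq0$.
Infinitely many coefficients are nonzero, so $\avg R$ is not DA.
The last assertion follows by a linear change of variables.
\end{proof}

The theorem covers all the usual modulation constellations and all finite codebooks, with
arbitrary probabilities.
It applies equally to the minimum mean-square error, which is $2I_X'$.

\subsection{The Jensen-Shannon divergence between two Gaussians}

The Gamma and zeta functions are themselves hypertranscendental, and one may wish to allow them
in a formula.
Let $\calK$ be the class of analytic germs that can be continued along every path avoiding some
countable subset of $\bbC$.
It contains all meromorphic functions on $\bbC$.
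Khovanskii~\cite[Ch.~5]{Khovanskii} proved that it is closed under arithmetic operations,
composition, differentiation, integration, and the solution of algebraic equations and of linear
differential equations.

For $X=\pm1$ with equal probabilities, $I_X(s)$ is the capacity of the binary-input Gaussian
channel.
It also equals $\JS(\calN(-\sqrt s,1):\calN(\sqrt s,1))$.

\begin{proposition}[Meromorphic special functions do not help]
The function $s\mapsto\JS(\calN(-\sqrt s,1):\calN(\sqrt s,1))$ is neither DA nor in $\calK$.
\end{proposition}

\begin{proof}
The first claim is Theorem~\ref{thm:vector}.
By~\eqref{eq:pair}, $2e^{s/2}I_X'(s)$ is the Mordell integral
$$
J(s)=2\int_0^\infty\frac{e^{-2s\xi^2}}{\cosh\pi\xi}\,\dd\xi .
$$
We recall its classical continuation.
Rotating the ray of integration to $\arg\xi=\mp(\frac\pi2-\epsilon)$ continues $J$ to the
negative axis through the upper or the lower half-plane.
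Call the results $J_\pm$.
The integrand is even, so the residue theorem gives
$$
J_+(s)+J_-(s)=4\sum_{n\geq0}(-1)^ne^{(2n+1)^2s/2},\qquad \re s<0 .
$$
By Fabry's gap theorem, the imaginary axis is a natural boundary of this series.
This is impossible if $J\in\calK$.
\end{proof}

\section{The entropy as a function of the weights}\label{sec:weights}

\subsection{Two Gaussian components: A complete classification}

\begin{definition}[Circular pairs]
Two Gaussians $\calN(\mu_0,\Sigma_0)$ and $\calN(\mu_1,\Sigma_1)$ form a {\em circular pair} if
$\mu_0=\mu_1$ and every eigenvalue of $\Sigma_0\Sigma_1^{-1}$ other than $1$ has even
multiplicity.
\end{definition}

Up to an affine map and a common independent factor, these are the pairs of circularly symmetric
complex Gaussians.
For example, let $p=\calN(0,\mathrm{Id})$ and $q=\calN(0,\frac12\mathrm{Id})$ on $\bbR^2$.
Under $p$ the ratio $q/p$ is uniform on $(0,2)$, and one finds
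$$
h((1-\eta)p+\eta q)=\log(2\pi)+\frac{3-\eta}{2}
-\frac{(1+\eta)^2\log(1+\eta)-(1-\eta)^2\log(1-\eta)}{4\eta}.
$$
In the plane, circular pairs reduce to the pairs of exponential laws of~\cite{ATS}.

\begin{theorem}[Pairs of Gaussians with a closed-form generator]\label{thm:weight}
Let $p\neq q$ be Gaussian densities on $\bbR^d$.
The function $F^*(\eta)=-h((1-\eta)p+\eta q)$ is DA on a subinterval of $(0,1)$ if and only if
$(p,q)$ is a circular pair.
In that case $F^*$ is obtained from elementary functions by finitely many quadratures.
\end{theorem}

\begin{proof}
Let $m=(1-\eta)p+\eta q$ and $\eta=e^y/(1+e^y)$.
We have $(F^*)''=\int(q-p)^2/m$ and $\eta(1-\eta)(q-p)^2=m(p+q)-m^2-pq$.
Hence
$$
\eta(1-\eta)(F^*)''(\eta)=1-\frac{T(y)}{\eta},\qquad T(y):=\int\frac{e^ypq}{p+e^yq}\,\dd x .
$$
So $F^*$ is DA if and only if $T$ is.

After an affine map, $p=\calN(0,\mathrm{Id})$ and $q=\calN(\delta,\mathrm{diag}(1/\lambda_j))$.
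Put $c_j=\lambda_j-1$.
A Gaussian integration gives
$$
\int p^{1-\alpha}q^\alpha\,\dd x
=\prod_j\frac{\lambda_j^{\alpha/2}}{\sqrt{1+c_j\alpha}}
\exp\Big(-\frac{\lambda_j\delta_j^2\,\alpha(1-\alpha)}{2(1+c_j\alpha)}\Big)
=e^{v\alpha^2/2+b\alpha}\,Y(\alpha),
$$
where $b$ is real and
$$
v=\sum_{c_j=0}\delta_j^2,\qquad
Y(\alpha)=Y_0\prod_{c_j\neq0}\frac{e^{\beta_j/(1+c_j\alpha)}}{\sqrt{1+c_j\alpha}},\qquad
\beta_j=\frac{\lambda_j^2\delta_j^2}{2c_j^2},\qquad Y_0>0.
$$
Let $n$ be the number of nonzero $c_j$.
In the upper half-plane, for large $|\alpha|$, the function $\alpha^{n/2}Y(\alpha)$ is a
convergent power series in $1/\alpha$ with nonzero constant term.
Since $\beta_j\geq0$, the pair is circular exactly when $v=0$ and $Y$ extends meromorphically
to $\bbC$.
In that case $1/Y$ is a polynomial.
By~\eqref{eq:mellin}, after translating $y$ by $b$,
\begin{equation}\label{eq:T}
T(y)=\frac1{2i}\int_{\re\alpha=1/2}e^{v\alpha^2/2+\alpha y}\,
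\frac{Y(\alpha)}{\sin\pi\alpha}\,\dd\alpha,\qquad|\im y|<\pi .
\end{equation}
We shall expand the kernel as
\begin{equation}\label{eq:sin}
\frac{1}{\sin\pi\alpha}=-2i\sum_{j\text{ odd},\ 0<j<2J}e^{i\pi j\alpha}
+\frac{e^{2\pi iJ\alpha}}{\sin\pi\alpha}.
\end{equation}

{\em Case 1: The pair is circular.}
Let $L=1/Y$.
By~\eqref{eq:T} and~\eqref{eq:mellin}, $L(\dd/\dd y)\,T=e^y/(1+e^y)$.
This linear equation has constant coefficients, so it is solved by quadratures.

{\em Case 2: $v=0$ and the pair is not circular.}
Here $n\geq1$, since $p\neq q$.
Fix $\alpha_0=\frac12+i\tau_0$ with $\tau_0>\max_{c_j\neq0}1/|c_j|$, and let
$$
U(z):=\int_{\alpha_0}^{\frac12+i\infty}Y(\alpha)e^{\alpha z}\,\dd\alpha,\qquad\im z>0 .
$$
Move the contour so that it follows the circle $|\alpha|=|\alpha_0|$ and then a ray.
Turning the ray continues $U$ along every path in $\bbC\setminus\{0\}$.
One counterclockwise turn of $z$ changes $U$ into $(-1)^nU+O$, where $O(z)$ is the entire
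function given by the integral of $Ye^{\alpha z}$ once clockwise around the circle.
Let $\chi:=(-1)^nU+O-U$ be the resulting jump.

Insert~\eqref{eq:sin} in the part of~\eqref{eq:T} above $\alpha_0$.
This shows that
$$
T(y)+\sum_{j\text{ odd},\ 0<j<2J}U(y+i\pi j)
$$
extends holomorphically to the strip $-(2J+1)\pi<\im y<\pi$.
The $j$-th summand can branch only at $-i\pi j$.
Continue $T$ along a loop in the strip that winds once around a chosen set $A$ of these points,
and zero times around the others.
The result is $T(y)-\sum_{j\in A}\chi(y+i\pi j)$.
Suppose that $T$ is DA.
As $J$ is arbitrary, Lemma~\ref{lem:cube} shows that the functions $\chi(y+i\pi j)$ are linearly
dependent.

Suppose that $n$ is odd.
Then $\chi=O-2U$ changes sign after one turn around $0$.
It is not zero, because $U^{(n)}(it)$ is unbounded as $t\downarrow0$, whereas $O$ is entire.
A loop around $-i\pi j$ changes the sign of the $j$-th function and fixes the others.
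So the functions are linearly independent, a contradiction.

Suppose that $n$ is even.
Then $\chi=O$, and a linear dependence gives a nonzero polynomial $Q$ with
$$
\oint Y(\alpha)\,Q(e^{i\pi\alpha})\,e^{\alpha y}\,\dd\alpha=0\quad\text{for all }y.
$$
Thus the Laurent series of $Y(\alpha)Q(e^{i\pi\alpha})$ outside the circle has no negative
powers, and defines an entire function.
So $Y$ extends meromorphically to $\bbC$ and the pair is circular, again a contradiction.

{\em Case 3: $v>0$.}
Now $T$ is entire.
Suppose that it is DA.
For $a=\frac12+i\tau$ with $\tau\geq1$, substitute $y=-va$ and $\alpha=a+iu$ in~\eqref{eq:T}.
The function
$$
W(a):=a^{n/2}e^{va^2/2}\,T(-va)
=\frac{a^{n/2}}{2}\int_\bbR e^{-vu^2/2}\frac{Y(a+iu)}{\sin\pi(a+iu)}\,\dd u
$$
satisfies an ADE $P(W,\ldots,W^{(r)})=0$.
Let $x=e^{i\pi a}$, so that $|x|=e^{-\pi\tau}$.
By~\eqref{eq:sin}, as $\tau\to\infty$,
\begin{equation}\label{eq:W}
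W=\sum_{j\text{ odd},\ 0<j<2J}V_j(a)\,x^j+O(\tau^{n/2}|x|^{2J}),\qquad
V_j(a):=-i\int_\bbR e^{-vu^2/2-\pi ju}\,a^{n/2}Y(a+iu)\,\dd u .
\end{equation}
The same error bound holds after any number of differentiations, since $Y(\alpha)/\sin\pi\alpha$
has bounded derivatives on $\re\alpha=\frac12$.

For fixed $u$, the function $a^{n/2}Y(a+iu)$ is holomorphic in $1/a$, and bounded uniformly in$u$, on $|a|>C(1+|u|)$.
On the rest of the half-line it is at most $C(1+|u|)^{n/2}$.
So its Taylor remainder of order $N$ in $1/a$ is at most $C^{N+1}(1+|u|)^{N+n/2}\tau^{-N}$, and
likewise for each of its $a$-derivatives.
Integrating in $u$, we see that each $f=V_j^{(l)}$ has an expansion
\begin{equation}\label{eq:gevrey}
\Big|f(a)-\sum_{e<N}f_e\,a^{-e}\Big|\leq C^{N+1}N^{N/2}\tau^{-N}\quad\text{for all }N\geq1,
\end{equation}
with $C$ depending on $f$.
Such Gevrey estimates are stable under sums and products.
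If all the $f_e$ vanish, then taking $N$ equal to a small multiple of $\tau^2$ gives
$f=O(e^{-\epsilon\tau^2})$, which is smaller than every power of $|x|$.

Substituting~\eqref{eq:W} in the ADE gives
$$
\sum_{l<2J}A_l(a)\,x^l=O(\tau^C|x|^{2J}),
$$
where each $A_l$ satisfies~\eqref{eq:gevrey} and does not depend on $J$.
If some $A_l$ had a nonzero expansion, the first such term would dominate all the others and the
error.
So all these expansions vanish, and in particular $A_l\to0$.

On the other hand, the derivatives of $V_j$ tend to $0$, and
$V_j\to\gamma e^{\pi^2j^2/(2v)}$ with $\gamma\neq0$ independent of $j$.
Hence $\lim A_l$ is the coefficient of $x^l$ in $P(\theta,D\theta,\ldots,D^r\theta)$, where
$$
\theta(x):=\gamma\sum_{j\text{ odd},\ j>0}e^{\pi^2j^2/(2v)}x^j,\qquad
D:=i\pi x\frac{\dd}{\dd x}.
$$
Thus the formal series $\theta$ is DA.
Its coefficients grow faster than every power of $j!$, which contradicts Maillet's theorem.
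\end{proof}

Since $\JS_\eta(p:q)=(1-\eta)F^*(0)+\eta F^*(1)-F^*(\eta)$, the same classification applies to
the skew JS divergence as a function of its skew parameter.

\subsection{Application to the manifold of $w$-GMMs}

\begin{corollary}[The geometry of $w$-GMMs has no closed form]\label{cor:manifold}
Let $p_0,\ldots,p_{k-1}$ be distinct Gaussians on $\bbR^d$, with $k\geq2$.
Suppose that some two of them do not form a circular pair.
This is automatic if $d=1$, or if two means differ.
Then the following functions are hypertranscendental:
\begin{enumerate}
\item the Bregman generator $F^*(\eta)$;
\item its Legendre conjugate $F(\theta)$;
\item the divergence $\KL(m_\eta:m_{\eta'})$ as a function of $\eta$, for each fixed $\eta'$;
\item at least one entry of the Fisher information matrix $\nabla^2F^*(\eta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(p_a,p_b)$ be a pair that is not circular, and let $\partial$ be the derivative in the
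direction that moves weight from $p_a$ to $p_b$.
The function $F^*$ is analytic on the open simplex.
If it is DA, then $P(F^*,\partial F^*,\ldots,\partial^rF^*)=0$ there for some nonzero polynomial
$P$ with constant coefficients.
We have
$$
\partial F^*=\int(p_b-p_a)\log m,\qquad
\partial^jF^*=(-1)^j(j-2)!\int\frac{(p_b-p_a)^j}{m^{j-1}}\quad(j\geq2).
$$
By dominated convergence, $F^*$ and these derivatives are continuous wherever $w_a,w_b>0$, even
if the other weights vanish.
So the ADE holds on the edge joining $p_a$ to $p_b$, contrary to Theorem~\ref{thm:weight}.

The other items reduce to the first.
The function $F^*$ and its derivatives are rational in $\theta$, $F$ and the derivatives of $F$.
The divergence $\KL(m_\eta:m_{\eta'})$ differs from $F^*(\eta)$ by an affine function~\cite{NN}.
Finally, if all the second derivatives of $F^*$ are DA, then so is $F^*$.
\end{proof}

\section{Summary and conclusion}

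We have shown that the entropy of a Gaussian mixture satisfies no algebraic differential
equation, either in the noise level or in the weights, outside explicit exceptional cases.
For scalar sub-Gaussian inputs, the nonconstant exceptions are the polynomial multiples of a
Gaussian.
For finite constellations with two or more points there are none.
For two Gaussian components, they are the circular pairs.
In particular, no finite expression in the functions listed in the introduction gives the KL
divergence between Gaussian mixtures, the JS divergence between Gaussians, or the capacity of
the binary-input Gaussian channel.

These results concern functions.
They do not address the arithmetic nature of individual values, and they do not limit infinite
series or numerical evaluation.
Three cases remain unclassified: families of three or more Gaussians in which every pair is
circular, vector inputs with infinite support, and scalar inputs with tails heavier than
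Gaussian.

\begin{thebibliography}{99}

\bibitem{ATS} I.~C. Abou-Faycal, M.~D. Trott, and S.~Shamai.
The capacity of discrete-time memoryless Rayleigh-fading channels.
{\em IEEE Trans. Inform. Theory}, 47(4):1290--1301, 2001.

\bibitem{ABAK} A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell, and T.~Koch.
High-SNR asymptotics of mutual information for discrete constellations with applications to BICM.
{\em IEEE Trans. Inform. Theory}, 60(2):1061--1076, 2014.

\bibitem{Ecalle} J.~\'Ecalle.
{\em Les fonctions r\'esurgentes}, I--III.
Publications Math\'ematiques d'Orsay, 1981--1985.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
{\em IEEE Trans. Inform. Theory}, 51(4):1261--1282, 2005.

\bibitem{HS} C.~Hardouin and M.~F. Singer.
Differential Galois theory of linear difference equations.
{\em Math. Ann.}, 342:333--377, 2008.

\bibitem{HO} J.~R. Hershey and P.~A. Olsen.
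Approximating the Kullback Leibler divergence between Gaussian mixture models.
In {\em IEEE ICASSP}, 2007.

\bibitem{Holder} O.~H\"older.
Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen.
{\em Math. Ann.}, 28:1--13, 1887.

\bibitem{Huber} M.~F. Huber, T.~Bailey, H.~Durrant-Whyte, and U.~D. Hanebeck.
On entropy approximation for Gaussian mixture random vectors.
In {\em IEEE MFI}, 2008.

\bibitem{Khovanskii} A.~Khovanskii.
{\em Topological Galois Theory}. Springer, 2014.

\bibitem{Kolchin} E.~R. Kolchin.
Algebraic groups and algebraic dependence.
{\em Amer. J. Math.}, 90:1151--1164, 1968.

\bibitem{Lee} N.~Lee.
On the entropy of general mixture distributions. arXiv:2602.15303, 2026.

\bibitem{Maillet} E.~Maillet.
Sur les s\'eries divergentes et les \'equations diff\'erentielles.
{\em Ann. Sci. \'Ecole Norm. Sup.}, 20:487--518, 1903.

\bibitem{Mich} J.~V. Michalowicz, J.~M. Nichols, and F.~Bucholtz.
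Calculation of differential entropy for a mixed Gaussian distribution.
{\em Entropy}, 10(3):200--206, 2008.

\bibitem{Mordell} L.~J. Mordell.
The definite integral $\int_{-\infty}^{\infty}\frac{e^{ax^2+bx}}{e^{cx}+d}\,dx$ and the analytic
theory of numbers.
{\em Acta Math.}, 61:323--360, 1933.

\bibitem{NJS} F.~Nielsen.
On the Jensen-Shannon symmetrization of distances relying on abstract means.
{\em Entropy}, 21(5):485, 2019.

\bibitem{NCauchy} F.~Nielsen.
The dually flat information geometry of the mixture family of two prescribed Cauchy components.
arXiv:2104.13801, 2021.

\bibitem{NN} F.~Nielsen and R.~Nock.
On $w$-mixtures: Finite convex combinations of prescribed component distributions.
arXiv:1708.00568, 2017.

\bibitem{NS} F.~Nielsen and K.~Sun.
Guaranteed bounds on information-theoretic measures of univariate mixtures using piecewise
log-sum-exp inequalities.
{\em Entropy}, 18(12):442, 2016.

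\bibitem{Ostrowski} A.~Ostrowski.
\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen.
{\em Math. Z.}, 8:241--298, 1920.

\bibitem{Pirjol} D.~Pirjol.
The logistic-normal integral and its generalizations.
{\em J. Comput. Appl. Math.}, 237:460--469, 2013.

\bibitem{Rubel} L.~A. Rubel.
A survey of transcendentally transcendental functions.
{\em Amer. Math. Monthly}, 96(9):777--788, 1989.

\bibitem{WYA} S.~Watanabe, K.~Yamazaki, and M.~Aoyagi.
Kullback information of normal mixture is not an analytic function.
Technical report of IEICE, 2004.

\bibitem{OneBit}
The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in
the power. arXiv:2612.27133, 2026.

\end{thebibliography}

\end{document}
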